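# The Asymptotically Exact VC Dimension of Networks of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term of the largest VC dimension and pseudo dimension of networks of spiking neurons with $C$ connections and depth $D$, for $3\le D=o(C)$. With analog inputs and programmable delays and weights, it is $(D+1)\,C\log_2(C/D)$ for even $D$ and $(D+\frac32)\,C\log_2(C/D)$ for odd $D$. We also obtain the leading terms for binary inputs and for fixed weights. This sharpens Schmitt's bounds $O(CD\log(CD))$ and $\Omega(CD)$ to an asymptotic equality.

## 1. Introduction and Definitions

A network of spiking neurons stores information in its transmission delays as well as in its weights. For the rectangular-pulse model of Maass [10], Maass and Schmitt [11] showed that a neuron with $n$ programmable delays has VC dimension $\Theta(n\log n)$, and that networks of unrestricted depth reach quadratic VC dimension. For $C$ connections and depth $D$, Schmitt [13] proved the upper bound $O(CD\log(CD))$ and the lower bound $\Omega(CD)$. He later treated nonlinear synaptic interactions [14]. For ReLU networks, Bartlett et al. [2] obtained the bounds $O(CD\log C)$ and $\Omega(CD\log(C/D))$. Recent work on spiking networks with other pulse shapes estimates covering numbers [12] and numbers of regions in the input space [6, 15]. None of these results identifies the leading constant of the VC dimension.

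Here we show that for $D\ge3$ and $C/D\to\infty$ the largest VC dimension and the largest pseudo dimension both equal

$$(1+o(1))\,(\kappa+\chi)\,C\log(C/D). \tag{1}$$

Logarithms are to base 2. We set $\chi=1$ if weights and thresholds are programmable along with the delays, and $\chi=0$ if they are fixed. The coefficient $\kappa$ is given by the following table.

| $\kappa$ | $D$ even | $D$ odd |
|---|---|---|
| analog inputs | $D$ | $D+\frac12$ |
| binary inputs | $D-1$ | $D$ |

The depth may be fixed or grow with $C$. For $D\le2$ and for $D$ proportional to $C$ we give an upper bound but do not determine the leading constant.

We use the model of [13]. A *network* is a directed acyclic graph without parallel connections. Its sources are the *input nodes* and its only sink is the *output node*. The *level* of a node is the largest length of a path ending there, and the *depth* is the level of the output node. Connection $i$ has a weight $w_i\in\mathbb R$ and a delay $d_i\ge0$. If its tail fires at time $t$, a *pulse* adds $w_i$ to the potential of its head during $[t+d_i,t+d_i+1)$. A non-input node fires at most once, at the first time its potential is at least its threshold. Thresholds are positive, since otherwise there is no such first time. The endpoints of the pulses that a node receives are its *events*. A node can fire only at an event.

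With *analog inputs* the input vector lists the firing times of the input nodes. With *binary inputs* each input node either fires at time 0 or is silent. The *VC dimension* is the largest size of a set of inputs each of whose subsets is, for some parameter values, exactly the set on which the output node fires. Let $t_{\rm out}(s)$ be the firing time of the output node on $s$, or $\infty$ if it is silent. The *pseudo dimension* is the largest size of a set $S$ for which there are reals $y_s$ such that every subset has the form $\{s\in S:t_{\rm out}(s)\ge y_s\}$. Such a set is *P-shattered*. Taking large $y_s$ shows that the VC dimension is at most the pseudo dimension. Throughout we write $\lambda=\log(4C/D)$.

## 2. Upper Bounds

We first prove a bound for all depths and then improve it for odd depth and analog inputs. Like Goldberg and Jerrum [8], we count sign vectors. We use the standard fact (see [7]) that $N\ge n$ affine functions of $n$ variables have at most

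$$\sum_{i\le n}2^i\binom Ni\le(2eN/n)^n \tag{2}$$

sign vectors in $\{-,0,+\}^N$.

Weights are handled as in [11, 13]. Let $v$ have $n_v$ incoming connections. Suppose that for each of $m$ inputs we know which predecessors of $v$ fire and how its events are ordered, including ties. After dividing the weights by the threshold, the firing condition at each event is a sign condition on an affine function of $n_v$ variables. We call the sign vector of these at most $2n_vm$ functions the *weight pattern* of $v$. By (2) it has at most

$$(4em)^{\chi n_v} \tag{3}$$

possible values. It tells us on each input whether $v$ fires and at which event, with ties resolved by a fixed numbering.

**Theorem 1** *Let $1\le D\le C$ and $q=\lceil D/2\rceil$. Put $\delta=1$ for analog and $\delta=0$ for binary inputs. A network with at most $C$ connections and depth at most $D$ has pseudo dimension at most*
$$(2q-1+\delta+\chi)\,C\lambda+O(CD+C\log\lambda).$$

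**Proof.** We count paths by their alternate connections, a standard device (cf. [1]). The first, third, fifth, … connections of a path ending in the output node determine its set of nodes, and hence the path. The number of such paths of length at most $2q$ is therefore at most

$$\sum_{i\le q}\binom Ci\le Q:=(eC/q)^q. \tag{4}$$

Note that $Q\ge C$.

Let $S$ be P-shattered, with $|S|=m=\mu C$ and $\mu\ge1$. By induction on the level, every event at a node $v$ is the sum of an input time, the delays along a path from that input node to $v$, and an integer in $[0,D]$. The difference of two events at $v$ does not change if both paths are continued in the same way to the output node. So for each input all these differences belong to a fixed family of at most $(2D+1)Q^2$ affine functions of the delays. For binary inputs one family serves all inputs. Comparing $t_{\rm out}(s)$ with $y_s$ requires at most $(D+1)Qm$ further functions. In total there are at most $N=5DQ^2C^\delta\mu$ functions.

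Fix their signs and visit the nodes in topological order. At each node the order of the events is known, so (3) applies. Hence $2^m\le(2eN/C)^C(4em)^{\chi C}$, which gives
$$2^\mu\le A\mu^2,\qquad A=300\,DQ^2C^{\delta+\chi-1}.$$
Since $A\ge300$, and $\mu^2\le2^{\mu/2}$ for $\mu\ge16$, we have $\mu\le2\log A$. Thus $\mu\le\log A+2\log(2\log A)$. The claim follows from $\log A\le(2q-1+\delta+\chi)\lambda+O(D)$. □

This gives the coefficient in (1) except for analog inputs and odd depth, where it is too large by $\frac12$.

**Theorem 2** *For fixed odd $D\ge3$, a network with analog inputs, at most $C$ connections and depth at most $D$ has pseudo dimension at most $(D+\frac12+\chi+o(1))\,C\log C$.*

The proof needs some preparation. Fix a P-shattered set $S$ of size $m$. By Theorem 1 we may assume $2C\le m=O(C\log C)$. From now on in this section, delays may be arbitrary reals and $\tilde O$ hides powers of $\log C$. By (2), for constant $\alpha\geq 0$, a family of $\tilde O(C^{1+\alpha})$ affine functions of $n=O(C)$ variables has at most

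$$C^{\alpha n}\,2^{O(C\log\log C)} \tag{5}$$

sign vectors. The same expression bounds the number of its $n$-element subsets.

A *system* prescribes the signs of finitely many affine functions on $\mathbb R^n$. Given finitely many solvable systems, choose $\eta>0$ such that all remain solvable when $h>0$ and $h<0$ are replaced by $h\ge\eta$ and $h\le-\eta$. The *centre* of a system, or of a subsystem, is the solution of least Euclidean norm after this replacement. The Karush–Kuhn–Tucker conditions and Carathéodory's theorem give two facts.

* The centre is the point of least norm in the flat defined by the conditions that are *tight*, that is, hold with equality at the centre.
* There is a set of at most $n$ conditions, a *base*, such that every subsystem containing it has the same centre.

For a set $U$ of nodes of level 1, let $\mathcal H$ be the family of differences between two events of the same node on the same $s\in S$. The *profile* of $U$ consists of the signs of $\mathcal H$ and the weight patterns. It specifies the event $t_u(s)$ at which $u$ fires on $s$, as an affine function of the delays. If $u$ is silent, we let $t_u(s)$ be its event with the lowest number. We also use a dummy node $0$ with no connections and the single event $t_0(s)=0$.

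By (3) and (5), nodes with $n$ connections in total have at most $C^{(2+\chi)n+o(C)}$ profiles. The next lemma says that this bound still holds if we also record $C^{3/2}$ comparisons between firing times.

**Lemma 3** *Let $U$ consist of the dummy node and at most $\sqrt C$ nodes of level 1, with $n$ incoming connections in total. Let $z$ be a vector of $O(C/\log C)$ further variables. Fix at most $C^{3/2}$ comparisons $t_u(s)-t_{u'}(s)-\vartheta(z)$, each with its own $u,u'\in U$, $s\in S$ and affine function $\vartheta$. As $z$ and the parameters of $U$ vary, the profile and the signs of the comparisons jointly take at most $C^{(2+\chi)n+o(C)}$ values.*

**Proof.** The idea is that a tight comparison forces two nodes to share information, and the resulting saving pays for naming that comparison.

Call each joint value an *outcome*. Once the profile is fixed, the comparisons are affine in the delays and $z$. So an outcome defines a system, with some centre $p$. Its tight conditions from $\mathcal H$ confine the delays of each node $u$ to a flat $A_u$. Choose a minimal set $T$ of tight comparisons that, together with these flats, defines the flat of all tight conditions. Then

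$$|T|\le\sum_u\dim A_u+O(C/\log C). \tag{6}$$

Absorbing $0$ or $\pm\eta$ into $\vartheta$, we write the members of $T$ as equations $t_u(s)=t_{u'}(s)+\vartheta(z)$.

Let $B=\lceil(\log C)^{1/4}\rceil$. For each outcome we make two further choices. First, we split $U$ into $B$ blocks. An equation with $u\ne u'$ is *inner* if both nodes lie in one block and *crossing* otherwise. A random split shows that we can have at most $|T|/B$ inner equations. The pairs $(s,u)$ and $(s,u')$ are the *ends* of a crossing equation.

Second, we choose a set $J$ of connections and call their events *marked*. A *rival* at an end $(s,u)$ is an event of $u$ on $s$ such that, at $p$, the closed interval between it and $t_u(s)$ contains no marked event of $u$ on $s$. Put each connection into $J$ independently with probability $B^{-2}$. The $j$-th event on either side of $t_u(s)$ is then a rival with probability at most $(1-B^{-2})^{j/2}$. By Markov's inequality there is a choice with $|J|=O(C/B^2)$ and $O(CB^2)$ rivals altogether.

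The *marks* of a crossing equation are the marked events of $u$ on $s$, and the marked events of $u'$ on $s$ increased by $\vartheta(z)$. They are affine in the $O(C/B^2)$ variables $z'=(z,(d_i)_{i\in J})$. The *rank* of the equation lists the signs at $p$ of $t_u(s)$ minus each mark. Since the equation holds at $p$, we may use $t_{u'}(s)+\vartheta(z)$ in place of $t_u(s)$. Thus the rank can be computed at either end.

Now draw an outcome uniformly at random, and let $H$ denote entropy to base $C$. Let block $b$ have $n_b$ connections, and put $A_b=\prod_{u\in b}A_u$ and $r_b=\dim A_b$. Let $Z$ record

* the set $T$ with its constants $0,\pm\eta$, the split, the set $J$ and the numbers $r_b$;
* the events $t_u(s)$ and $t_{u'}(s)$ of each inner equation;
* the order at $p$ of the marks of each crossing equation.

For each size of $T$ there are at most $C^{|T|/2+o(C)}$ choices for the first item. There are $C^{O(C/B)}$ choices for the second. The third is a sign vector of $O(C^3)$ functions of $z'$, so it has $C^{o(C)}$ choices. By (6),

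$$H(Z)\le\tfrac12\sum_b\mathbb E\,r_b+o(C). \tag{7}$$

We attach four random variables to block $b$.

* $R_b$ lists the ranks of the crossing equations with an end in $b$.
* $L_b$ consists of $A_b$ and the restrictions to $A_b$ of the functions $t_u(s)$ at the ends in $b$.
* $W_b$ lists the weight patterns in $b$.
* $K_b$ lists the signs at $p$ of $h$ and $h\pm\eta$ for all $h\in\mathcal H$ belonging to $b$. For each end in $b$ and each event at that end, it also lists the signs that would make up the rank if the node fired at that event.

Given $Z$, the variable $K_b$ is a sign vector of $\tilde O(C^3)$ fixed functions of $n_b+O(C/B^2)$ variables. Hence

$$H(K_b,W_b\mid Z)\le(2+\chi)\,\mathbb E\,n_b+O(C/B^2). \tag{8}$$

Next we show that

$$H(L_b\mid R_b,Z)\le\mathbb E(2n_b-r_b)+O(C/B^2). \tag{9}$$

In this count we ignore factors $C^{O(C/B^2)}$. The flat $A_b$ is given by $n_b-r_b$ out of $\tilde O(C^3)$ equations, which leaves $C^{2(n_b-r_b)}$ choices. At each end, $R_b$ and $Z$ identify the nearest marked events of the node on both sides of $t_u(s)$, where these exist. If one of them equals $t_u(s)$ at $p$, it does so on all of $A_b$, and nothing more is needed at this end. At the other ends we compare every event with these nearest marked events. These are $O(C^2)$ affine functions on $A_b$, with $C^{r_b}$ sign vectors. Their signs identify the rivals, and $t_u(s)$ is one of them. Selecting it at every end takes at most $2^{O(CB^2)}=C^{O(C/B^2)}$ choices. This proves (9).

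Put $\phi_b=H(L_b\mid R_b,Z)+H(W_b\mid K_b,L_b,R_b,Z)$. By (3) and (9),

$$\phi_b\le\mathbb E\big((2+\chi)n_b-r_b\big)+O(C/B^2). \tag{10}$$

Since $K_b$, $W_b$ and $Z$ determine $R_b$ and $L_b$, the chain rule gives

$$H(R_b\mid Z)+\phi_b\le H(K_b,W_b\mid Z). \tag{11}$$

Shearer's inequality [4] states that if each coordinate of a random vector $R$ occurs in two of the subvectors $R_b$, then $H(R)\le\frac12\sum_bH(R_b)$. Conditionally on $Z$, it applies to the vector $R$ of all ranks. Moreover, $Z$ and the $L_b$ determine the flat of tight conditions, hence $p$, hence all $K_b$. Together with the $W_b$ they determine the outcome. Its entropy is therefore at most
$$H(Z)+H(R\mid Z)+\sum_b\phi_b\;\le\; H(Z)+\tfrac12\sum_b\big(H(R_b\mid Z)+\phi_b\big)+\tfrac12\sum_b\phi_b .$$
On inserting (7), (8), (10) and (11), the terms $\mathbb E\,r_b$ cancel and $(2+\chi)n+o(C)$ remains. □

**Proof of Theorem 2.** Call a node of level 1 *small* if it has at most $\sqrt C$ incoming connections. Let the small nodes have $n'$ connections in total. Their events give $O(mC^{3/2})$ differences, so they have at most $C^{(3/2+\chi)n'+o(C)}$ profiles. Fix one of these. Let $U$ consist of the dummy node and the other nodes of level 1. Let $n$ be the number of connections into $U$, and let $f$ be the vector of the at most $C-n$ remaining delays.

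For $u\in U\setminus\{0\}$ let $\Pi_u$ be the set of pairs formed by a path from $u$ to the output node and an integer in $[0,D]$. Define $\Pi_0$ in the same way from the paths that start at a small node, or start at an input node and avoid level 1. For $\pi\in\Pi_u$ let $g_{s,\pi}(f)$ be the sum of the integer and the delays on the path. If $u=0$, add the firing time on $s$ of the first node of the path. We give $\Pi_0$ one more element, for which $g_{s,\pi}=y_s$. All these functions are affine. All the paths have length at most $D-1$, so $\sum_u|\Pi_u|=O(C^{(D-1)/2})$ by (4).

For a triple $\tau=(s,u,u')\in S\times U^2$ and $\omega=(\pi,\pi')\in\Omega_\tau:=\Pi_u\times\Pi_{u'}$, consider the *test*
$$t_u(s)-t_{u'}(s)-\ell_{\tau,\omega}(f),\qquad\text{where }\ell_{\tau,\omega}=g_{s,\pi'}-g_{s,\pi}.$$
A *state* is a realizable combination of a profile of $U$ and signs of all tests. As in Theorem 1, the state and the weight patterns above level 1 determine the dichotomy of $S$. We count states by the sampling method of Clarkson and Shor [5].

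Each state defines a system in at most $C$ variables, for which we fix a base. The *type* of the state records, for each $\tau$, the number $k_\tau$ of tests with triple $\tau$ in the base. Fix a type and let $E=\{\tau:k_\tau>0\}$, so that $|E|\le C$. Put
$$a=\lceil\sqrt C/\log C\rceil,\qquad x_\tau=\max(1,|\Omega_\tau|/a).$$

We make two independent random choices. First, each test with $\tau\in E$ is *kept* independently with probability $1/x_\tau$. Second, for each $u\in U$ we draw independent uniform elements $\pi_{u,j},\pi'_{u,j}$ of $\Pi_u$, for $1\le j\le a$. The *cuts* of $\tau\in E$ are the $a$ functions $\ell_{\tau,\omega}$ with $\omega=(\pi_{u,j},\pi'_{u',j})$. A drawn element involves $O(1)$ delays if $u\ne0$. If $u=0$, it involves $O(\sqrt C)$ delays over all $s$. So all cuts together depend on a subvector $z$ of $f$ of length $O(a\sqrt C)=O(C/\log C)$.

For a given state, call a test with $\tau\in E$ *close* if, at the centre, no cut of $\tau$ lies in the closed interval between $\ell_{\tau,\omega}$ and $t_u(s)-t_{u'}(s)$. By symmetry among $a+1$ independent draws, a uniformly chosen $\omega\in\Omega_\tau$ gives a close test with probability at most $2/(a+1)$. Call the state *good* if all tests in its base are kept, at most $8aC$ tests are kept, and at most $12C$ kept tests are close. Conditionally on the first property, the two counts have expectations at most $2aC$ and $3C$. By Markov's inequality, each state of our type is good with probability at least $\frac12\prod_\tau x_\tau^{-k_\tau}$. Fix the random choices so that at least this fraction of these states is good.

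The profile and the signs of the kept tests determine the centre of a good state, and hence the state. They can be recovered from the following data, evaluated at the centre.

1. The profile and the signs of $t_u(s)-t_{u'}(s)$ minus each cut of $\tau$, for $\tau\in E$. By Lemma 3 there are at most $C^{(2+\chi)n+o(C)}$ possibilities.
2. The order of the cuts of each $\tau\in E$. This has $C^{o(C)}$ possibilities by (5). It identifies the nearest cuts on both sides of $t_u(s)-t_{u'}(s)$, with equality allowed.
3. The signs of $\ell_{\tau,\omega}$ minus these nearest cuts, for all kept tests. These are $O(C^{3/2})$ functions of $f$, giving at most $C^{(C-n)/2+o(C)}$ possibilities. They reveal which kept tests are close and determine the signs of the others.
4. The signs of the close kept tests, with at most $3^{12C}$ possibilities.

Thus our type has at most $C^{(2+\chi)n+(C-n)/2+o(C)}\prod_\tau x_\tau^{k_\tau}$ states.

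To sum over types, let $X=\frac1C\sum_\tau x_\tau$, where the sum runs over all triples. Since $D\ge3$,
$$X\le\frac mC\Big(|U|^2+\frac{O(C^{D-1})}a\Big)=\tilde O(C^{D-3/2}).$$
As $x_\tau$ does not depend on $s$ and $m\ge2C$, we have $x_\tau\le X/2$. Hence
$$\sum_{\text{types}}\prod_\tau x_\tau^{k_\tau}\le X^C\prod_\tau(1-x_\tau/X)^{-1}\le X^Ce^{2C}.$$

Finally we multiply by the number of profiles of the small nodes and the number of weight patterns above level 1. The logarithm to base $C$ of the number of dichotomies is at most
$$(\tfrac32+\chi)n'+(2+\chi)n+\tfrac12(C-n)+(D-\tfrac32)C+\chi(C-n-n')+o(C).$$
Since $n+n'\le C$, this is at most $(D+\frac12+\chi)C+o(C)$. As there are $2^m$ dichotomies, the theorem follows. □

## 3. Lower Bounds

We now construct networks that meet these bounds. The method of reading bits from a parameter comes from [3, 9] and was applied to delays in [11, 13]. Reading many bits per layer is an idea of [2]. To reach the exact coefficient we use a vernier to read twice as many bits as a single scale of the same size would. We also store data in the order of the delays and in the weights of the same connections.

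**Theorem 4** *Let $D\ge3$ and let $C/D$ be larger than a suitable absolute constant. For either input coding and $\chi\in\{0,1\}$, there is a network with at most $C$ connections, depth at most $D$ and VC dimension at least $(\kappa+\chi)\,C\lambda-O(CD\log\lambda)$.*

We rescale time so that a pulse lasts $\Lambda$ units. The delays below, and the times at which the pulses in use begin, are nonnegative integers bounded independently of $\Lambda$. We take $\Lambda$ larger than all of them. Before time $\Lambda$, a pulse then acts as a step.

A *window* $[\alpha,\beta)$ from $x$ to $v$ consists of two new nodes of threshold 1, each fed by $x$ with weight 1 and delay 0. The first feeds $v$ with weight $1$ and delay $\alpha$, the second with weight $-1$ and delay $\beta$. The window contributes 1 to the potential of $v$ during $[t_x+\alpha,t_x+\beta)$. It contributes 0 at all other times before $\Lambda$, and at most 0 afterwards. In a *gated* window the two nodes have threshold 2 and are also fed, with weight 1 and delay 0, by a new *control input*. A gated window operates if its control input fires at time 0, and sends no pulse if that input is silent. The output node has threshold 2 and receives only gated windows.

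**Lemma 5** *Let $k=2^b$, and let $b,R,\Delta\ge1$ and $\xi\ge0$ be integers. Two nodes $x,y$ can be joined to the output node by a decoder with $O(kR)$ connections and paths of length at most $2R$ that has the following property. For each of $2Rb$ bit positions there is a setting of its control inputs such that, whenever $z=t_x+\xi-t_y\in[0,k^{2R}\Delta)$, the decoder makes the output node fire exactly if that bit of $\lfloor z/\Delta\rfloor$ is 1.*

We say that the decoder has $R$ *stages*, *unit* $\Delta$ and *offset* $\xi$. The offset is 0 unless stated otherwise.

**Proof.** Put $g=k^{2R-2}\Delta$ and write $z=(i^*k+j^*)g+z'$ with $0\le i^*,j^*<k$ and $0\le z'<g$. For $0\le i,j<k$ let $\alpha_j=\xi+(k-j)g$ and $\beta_i=(i+1)kg$. Then
$$(t_x+\alpha_j)-(t_y+\beta_i)=z-(ik+j)g,$$
which lies in $[0,g)$ exactly for $(i,j)=(i^*,j^*)$.

Give the output node the gated windows $[\alpha_j,\alpha_j+1)$ from $x$ and $[\beta_i,\beta_i+g)$ from $y$. Windows from the same node are disjoint, so the only overlap is between windows $j^*$ and $i^*$. To read a bit of $j^*$, enable all windows from $y$ and those windows from $x$ whose index has this bit equal to 1. Bits of $i^*$ are read symmetrically.

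If $R>1$, add nodes $x'$ and $y'$ of threshold 2. Node $x'$ receives ungated copies of the same windows and fires at $t_x+\alpha_{j^*}$. Node $y'$ receives the windows $[\alpha_j-g+1,\alpha_j+1)$ from $x$ and $[\beta_i,\beta_i+1)$ from $y$, and fires at $t_y+\beta_{i^*}$. Thus $t_{x'}-t_{y'}=z'$, and a decoder with $R-1$ stages on $x',y'$ reads the remaining bits. □

**Proof of Theorem 4.** Let $R=\lfloor(D-1)/2\rfloor$. For integers $b,h$ to be chosen later, put
$$k=2^b,\qquad N=kh,\qquad n=\lfloor Nb/(b+1)\rfloor,\qquad K=k^{2R}.$$
Let $M=K$ for binary inputs and $M=kK$ for analog inputs, and put $F=\log M-\lceil\log h\rceil$. We will ensure that

$$h\ge6b^4,\qquad h\ge bR,\qquad\lceil\log h\rceil\le2Rb. \tag{12}$$

We store arbitrary integers $A_1,\dots,A_n$ and $G_1,\dots,G_N$ from $[0,k)$, and $Y_1,\dots,Y_N$ from $[0,2^F)$. If $\chi=0$, all $G_i$ are fixed to 0. For every stored bit we give an input, independent of the data, on which the output equals that bit. These inputs form a shattered set. For the moment we allow silent input nodes in both codings. An input node that is *activated* fires at time 0, and those not mentioned are silent.

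*Addresses.* Split $\{1,\dots,n\}$ into $\lceil n/b\rceil$ fixed groups of size at most $b$. Give each group a key $\sigma\in\{0,\dots,k-1\}$, and give each member $i$ the *address* $a_i=(A_i+\sigma)\bmod k$. For independent uniform keys, the number of indices with a given address is a sum of independent variables in $[0,b]$ with mean $n/k\le hb/(b+1)$. By Chernoff's bound it exceeds $h$ with probability at most
$$\exp\big(-h/(3b^2(b+1))\big)\le e^{-b}<1/k.$$
So we can choose keys for which no address is used more than $h$ times. Give the indices $n+1,\dots,N$ addresses such that each address is used exactly $h$ times.

*The memory.* A node $u$ of threshold 1 has $N$ *memory inputs*. Number the indices with address $a$ by $r=0,\dots,h-1$. The index $i$ with number $r$ gets the *position* $\rho=ah+r+1$. Its connection has delay and weight
$$d_i=(k+a)M+z_\rho,\qquad w_i=1+(k-1-G_i)\gamma,$$
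where $z_\rho=r2^F+Y_\rho<M$ and $\gamma=1/(kN)$. The delays increase strictly with the position. Any $j$ of the weights have a sum in $[j,j+1)$.

Node $u$ has further input nodes. Some have delay 0 and weights $-1,-2,-4,\dots$, enough to subtract any integer up to $2N$. Others form a *staircase*: one has delay 0 and weight $-k\gamma$, and for each $0\le j<k$ one has delay $(2k+j)M$ and weight $\gamma$.

A *clock* $c$ of threshold 1 has its own input nodes, all with weight 1. There is one with delay $\sigma M$ for each group, where $\sigma$ is its key, and one with delay $(k+a)M$ for each address $a$.

*Reading $A_i$ and $G_i$.* Attach a decoder with one stage and unit $M$ to $u,c$. If we activate memory input $i$ and the clock input of its group, then
$$\lfloor(t_u-t_c)/M\rfloor=k+a_i-\sigma\in[1,2k).$$
The lowest $b$ bits of this number give $A_i$.

Now activate instead memory input $i$, the staircase, and the clock input of address 0. The potential of $u$ stays below 1 before time $2kM$ and equals $1+(j-G_i)\gamma$ at time $(2k+j)M$. Hence $(t_u-t_c)/M=k+G_i$, and the decoder reads $G_i$.

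*Reading $Y_\rho$.* The address $a=\lfloor(\rho-1)/h\rfloor$ of position $\rho$ does not depend on the data. Activate all memory inputs, subtract $\rho-1$, and activate the clock input of $a$. Then $u$ fires when the $\rho$-th memory pulse arrives, so $t_u-t_c=z_\rho$. For binary inputs, a decoder on $u,c$ with $R$ stages and unit 1 reads all of $z_\rho$. The depth is $2R+1\le D$.

For analog inputs, $z_\rho$ has $b$ more bits. A decoder on $u,c$ with one stage and unit $K$ reads $\lfloor z_\rho/K\rfloor$. For the other bits consider the times
$$T_j=(k+a)M+(j+1)K-1,\qquad0\le j<k.$$
Suppose a node $y$ fires at the first $T_j\ge t_u$, which has $j=\lfloor z_\rho/K\rfloor$. Then $t_u+K-1-t_y=z_\rho\bmod K$. A decoder on $u,y$ with $R$ stages, unit 1 and offset $K-1$ reads this number.

To obtain $y$ we use a *comb* of $2k$ analog inputs with delay 0. Half of them have weight $N$ and fire at the times $T_j$. The others have weight $-N$ and fire at the times $T_j+1$. Before time $\Lambda$ the comb adds $N$ exactly on the intervals $[T_j,T_j+1)$.

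If $D=2R+2$, let $y$ be a new node of threshold $N+1$. It is fed by a comb and, with weight 1 and delay 0, by $u$. It fires at the required time and has level 2, so the depth is $D$.

If $D=2R+1$, the node $y$ must have level 1. We build a second memory $\bar u$ with its own inputs, clock, decoders and data, subject to
$$\lfloor\bar z_\rho/K\rfloor=\lfloor z_\rho/K\rfloor\qquad\text{for all }\rho.$$
This leaves at least $2Rb-\lceil\log h\rceil$ bits of each $\bar Y_\rho$ free. Each memory gets a comb and serves as $y$ for the other. In that role it receives its comb and all its memory inputs, and $N+\rho-1$ is subtracted. Outside the comb intervals its potential is below 1. Inside them the potential is at least 1 exactly if at least $\rho$ memory pulses have arrived. So it fires at the required time, and the depth is $D$.

*Removing silent inputs.* For analog coding, let every silent input other than a control input fire at time $\Lambda$. The two nodes feeding the decoder in use have fired before then, so that decoder is unaffected. Let the silent control inputs fire so late that all other pulses into gated windows have ended, for each of the finitely many choices of data. The corresponding windows then still send no pulse, and the output is unchanged.

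*Counting.* Let $\nu\in\{1,2\}$ be the number of memories. In the three cases above, $\kappa$ equals $2R+1$, $2R+2$ and $2R+\frac32$, respectively. So the number of independent stored bits is at least

$$\nu n\big((\kappa+\chi)b-\lceil\log h\rceil\big). \tag{13}$$

The network has $\nu N+O(N/b+kR+\log N)$ connections. By (12) this is at most $\nu N(1+c_0/b)$ for an absolute constant $c_0$. Choose
$$b=\lfloor\lambda-5\log\lambda\rfloor,\qquad h=\Big\lfloor\frac C{\nu k(1+c_0/b)}\Big\rfloor=\Theta(D\lambda^5).$$
For large $\lambda$, condition (12) holds, there are at most $C$ connections, and $\nu n=(1-O(1/\lambda))C$. Therefore (13) is at least $(\kappa+\chi)C\lambda-O(CD\log\lambda)$. □

Together, the two sections give the result announced in (1).

**Corollary 6** *Let $D\ge3$ and $C/D\to\infty$. Among networks of spiking neurons with at most $C$ connections and depth at most $D$, the largest VC dimension and the largest pseudo dimension are both $(1+o(1))(\kappa+\chi)\,C\log(C/D)$.*

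**Proof.** Theorem 4 gives the lower bound. Theorem 1 gives the upper bound, except for analog inputs and odd $D$. In that case it exceeds the claim by a factor $1+O(1/D)$, which suffices if $D\to\infty$. For bounded $D$, Theorem 2 applies. □

The same leading term holds for *multi-layer networks*, in which every connection joins consecutive levels, as long as the depth is subpolynomial.

**Corollary 7** *If $3\le D\le C^{o(1)}$, the conclusion of Corollary 6 also holds among multi-layer networks.*

**Proof.** In the construction only $O(kR)$ connections enter nodes above level 1. Subdivide those that skip levels by nodes that repeat a spike without delay. This adds $O(kD^2)$ connections and preserves the depth. Now take $b=\lfloor\lambda-5\log\lambda-\log D\rfloor$. Then $h=\Theta(D^2\lambda^5)$, so the new connections number $O(N/b)$ and are absorbed by increasing $c_0$. Since $b=(1-o(1))\lambda$ and $\log h=o(\lambda)$, the bound (13) keeps its leading term. □
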